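# Compressed sensing on quasicrystals at the Landau rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

B. Matei and Y. Meyer proved that a function whose unknown compact support has measure at most $\beta$ is determined by its Fourier transform on a simple quasicrystal of density $D>2\beta$. They asked for an efficient reconstruction algorithm. We show that for every $\beta<D$, at most $D/(D-\beta)$ integrable functions on $\mathbb T^d$ or $\mathbb R^d$, each vanishing outside a set of measure $\beta$, can have the same samples. On the torus, for Diophantine quasicrystals and square integrable functions supported by cubes of a grid of mesh $1/n$, we give an algorithm which finds all of them from noisy data. In exact arithmetic its cost is almost linear in the number of samples, and polynomial in $n$ and in the number of digits. It amplifies the noise by at most $\exp(n^C)$, and an exponential loss is unavoidable.

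## 1. Introduction

Two theorems on finite fields form the background of this paper. The first is due to T. Tao [18]. If $p$ is prime, a function on $\mathbb F_p$ which is nonzero at no more than $q$ points is determined by any $2q$ of its Fourier coefficients. If the support were known, $q$ coefficients would do. The second comes from coding theory, where the same factor 2 separates errors from erasures. V. Guruswami and A. Rudra [7] showed that for folded Reed–Solomon codes this factor can be brought arbitrarily close to 1, provided the decoder may return a list of answers. Y. Chen and Z. Zhang [3] found the essentially optimal length of the list.

B. Matei and Y. Meyer [12] obtained a continuous counterpart of the first theorem. We prove that their sampling sets also obey a counterpart of the second, and we solve the inversion problem which they left open. We write $e(t)=\exp(2\pi it)$ and $\hat F(\lambda)=\int F(x)e(-\lambda\cdot x)\,dx$. The measure of a set $K$ is $|K|$, and $|x|$ is the maximum norm of $x\in\mathbb R^d$.

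**Definition 1.1.** *Let $\mathbb G$ be $\mathbb T^d$ or $\mathbb R^d$, and let $I$ be a compact interval of length $2\alpha>0$. A simple quasicrystal is a set of frequencies*

$$\Lambda=\{\lambda;\ (\lambda,\theta)\in\mathcal L\text{ for some }\theta\in I\}.$$

*If $\mathbb G=\mathbb R^d$, then $\mathcal L\subset\mathbb R^d\times\mathbb R$ is a lattice on which both projections are injective with dense range. If $\mathbb G=\mathbb T^d$, then $2\alpha<1$ and $\mathcal L=\{(k,\theta)\in\mathbb Z^d\times\mathbb R;\ \theta-k\cdot\gamma\in\mathbb Z\}$, where $1,\gamma_1,\dots,\gamma_d$ are linearly independent over $\mathbb Q$.*

We denote by $D$ the density of $\Lambda$, which is $2\alpha$ on the torus, and by $\Phi F$ the restriction of $\hat F$ to $\Lambda$.

**Definition 1.2.** *The class $M_\beta$ consists of the complex valued $F\in L^2(\mathbb T^d)$ whose closed support has measure at most $\beta$. The class $M_{\beta,n}$ consists of those supported by at most $\beta n^d$ closed cubes of the grid of mesh $1/n$.*

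The map $\Phi$ is injective on $M_\beta$ when $D>2\beta$ [12]. For a known support, Landau's necessary condition [10] is only $D\ge\beta$, but the factor 2 is needed for stable unique recovery of all signals with unknown support [11], [15]. Our first theorem describes the range in between. Only a bounded number of alternatives appear there.

**Theorem 1.1.** *Let $\Lambda$ be a simple quasicrystal. Let $F_0,\dots,F_L\in L^1(\mathbb G)$ be distinct, with $\Phi F_0=\dots=\Phi F_L$, and put $K_i=\{F_i\ne0\}$. Then*

$$(1.1)\qquad |K_0|+\dots+|K_L|\ \ge\ LD+|K_0\cap\dots\cap K_L|.$$

*In particular, if $\beta<D$, at most $\lfloor D/(D-\beta)\rfloor$ functions $F\in L^1(\mathbb G)$ with $|\{F\neq0\}|\le\beta$ have the same samples.*

This number is attained whenever $D/(D-\beta)$ is not an integer (Lemma 6.1). The sets $K_i$ need not be closed or bounded.

We next compute these functions. We call $\gamma$ *Diophantine* if $\operatorname{dist}(k\cdot\gamma,\mathbb Z)\ge c|k|^{-\tau}$ for some $c,\tau>0$ and all $k\in\mathbb Z^d\setminus\{0\}$. Almost every $\gamma$ is Diophantine. By Liouville's argument, so is the vector $(\sqrt2,\sqrt3)$ used in [12]. An *operation* is an exact arithmetic operation, comparison, square root, sine or cosine.

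**Theorem 1.2.** *Let $\mathbb G=\mathbb T^d$, let $\gamma$ be Diophantine, $0<\beta<D$ and $L=\lfloor D/(D-\beta)\rfloor$. There is a constant $C=C(\gamma,D,\beta)$ such that the following holds for all $n\ge2$, with $B_n=\exp(n^C)$.*

(a) *Any $F_0,\dots,F_L\in M_{\beta,n}$ satisfy*

$$(1.2)\qquad \min_{i\ne j}\|F_i-F_j\|_2\le B_n\max_{i,j}\|\Phi F_i-\Phi F_j\|_2 .$$

(b) *Let $N\ge2$ and $0<\varepsilon\le1/2$. Let $y\in\ell^2(\Lambda)$ vanish for $|k|>N$, with $\|y\|_2\le1$. A deterministic algorithm returns, after at most*

$$N^d\log N\,\big(n+\log(1/\varepsilon)\big)^C$$

*operations, a list of at most $L$ trigonometric polynomials. Every $F\in M_{\beta,n}$ with $\|\Phi F-y\|_2\le\varepsilon$ is within $B_n\varepsilon$ of one of them in $L^2$. Every $G$ in the list satisfies $\|\Phi G-y\|_2+\operatorname{dist}(G,M_{\beta,n})\le B_n\varepsilon$.*

Each $F\in M_\beta$ lies in $M_{\beta',n}$ if $\beta'>\beta$ and $n$ is large. In the range $\beta<\alpha$ of [12] we have $L=1$, so the algorithm inverts $\Phi$, with no assumption on the sign of $F$. This is the first problem raised at the end of [12], where $L^1$ minimization is shown to work for nonnegative functions and to fail in general.

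Trying all supports would take a time exponential in $n^d$. Our exponent $C$ is large and grows as $\beta$ approaches $D$, and we do not analyze rounding errors. The factor $B_n$ cannot be smaller than $\exp(cn^d)$ for large $n$ (Lemma 6.2).

In (b), $\varepsilon$ includes the samples beyond $N$. For exact data this tail can be eliminated.

**Corollary 1.1.** *Let $\gamma$ be Diophantine, $0<\beta<D/2$, and let $n,N,\varepsilon$ be as above. Let $\mu$ be a complex measure on $\mathbb T^d$, of total variation at most 1, carried by at most $\beta n^d$ unknown cubes of the grid. Put $T=(n+\log(1/\varepsilon))^C$, with a suitable $C=C(\gamma,D,\beta)$. Then all $\hat\mu(k)$, $|k|\le N$, can be computed within $\varepsilon$ in $TN^d\log N$ operations from the values $\hat\mu(k)$, $k\in\Lambda$, $|k|\le N+T$.*

Finally, if the signal is fixed and the quasicrystal is random, the alternatives disappear.

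**Theorem 1.3.** *Let $\mathbb G=\mathbb T^d$. Fix $I$, a number $\beta<\min(D,1/2)$ and $F\in M_\beta$. For almost every $\gamma$, the only $G\in M_\beta$ with $\Phi G=\Phi F$ is $F$.*

We now describe earlier work and the ideas we borrow. For $L=1$, Theorem 1.1 is a uniqueness theorem. It is proved in [12], [13] for compactly supported $L^2$ functions. S. Bertolini, E. Florit-Simon, L. Liehr and M. Taylor [1] proved it for measurable supports, on the torus and for a family of Euclidean quasicrystals. Their count of poles by Jensen's formula and the ergodic theorem is applied below to determinants.

P. Feng and Y. Bresler [5] and M. Mishali and Y. Eldar [15] recover multiband signals with unknown bands from periodic patterns adapted to the number or width of the bands. They approach the Landau rate for generic signals and twice that rate for all signals. The randomized algorithm of [2] uses a number of samples which is optimal up to logarithmic factors. In finite dimension, list decoding was applied to compressed sensing in [16].

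Inequality (1.1) is the analogue of attaining the generalized Singleton bound of [17]. The use of Wronskians comes from [6], and the partition in Lemma 2.1 from [3]. Our finite decoder is a stable complex version of the one in [8], combined with ideas from [9] and [14]. The new point is that a simple quasicrystal is already a folded code, the folding being supplied by small translations.

Theorem 1.1 is proved in Section 2. Section 3 treats a finite problem, and Section 4 transfers it to the torus. The remaining proofs are completed in Section 5, and Section 6 contains the counterexamples.

Corollary 1.1 applies to the cartoon images discussed in [12]. The derivatives of such an image are measures carried by finitely many rectifiable curves, which meet $O(n)$ of the $n^2$ squares. Its nonconstant Fourier coefficients can therefore be computed from a quasicrystal of arbitrarily small density.

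## 2. A proof of Theorem 1.1

Let $\mathcal N$ be the space of all $u\in L^1(\mathbb G)$ with $|\{u\ne0\}|<\infty$ and $\Phi u=0$. The theorem rests on the following inequality.

**Proposition 2.1.** *If $u_1,\dots,u_r\in\mathcal N$ are linearly independent, there exist $h_1,\dots,h_r\in\mathbb G$, arbitrarily close to 0, such that*

$$(2.1)\qquad \int_{\mathbb G}\operatorname{rank}\big(u_j(x+h_i)\big)_{1\le i,j\le r}\,dx\ \ge\ rD.$$

We prove it at the end of the section. For finite sets $X$ and $J\neq\emptyset$ put

$$w(X,J)=\min\big(\#(X\cap J),\ \#J-1\big).$$

If $E$ is a subspace of $\mathbb C^J$, let $E_X$ consist of the vectors of $E$ which are constant on $J\setminus X$.

**Lemma 2.1.** *Let $E\subset\mathbb C^J$ have dimension $r\ge1$ and contain no nonzero constant vector. There is a partition of $J$ into nonempty sets $J_0,\dots,J_r$ such that, for every $X$,*

$$(2.2)\qquad \dim E_X\le w(X,J)-\sum_{m=0}^r w(X,J_m).$$

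The coordinate forms $\lambda_i$, $i\in J$, affinely span the dual of $E$. Choose $r+1$ affinely independent ones, and let $A_m$ be the affine span of the first $m+1$. Put $J_m=\{i;\ \lambda_i\in A_m\setminus A_{m-1}\}$, with $A_{-1}=\emptyset$. Forms taken from different parts are affinely independent. If $J\setminus X$ meets $b\ge1$ parts, it follows that $\dim E_X\le r+1-b$. This is the number of parts contained in $X$, which equals the right side of (2.2). If $J\subset X$, both sides equal $r$. The lemma is proved.

We now deduce Theorem 1.1. We may assume that all $|K_i|$ are finite. Put $X(x)=\{i;\ x\in K_i\}$ and

$$w(J)=\int w(X(x),J)\,dx=\sum_{i\in J}|K_i|-\Big|\bigcap_{i\in J}K_i\Big|.$$

We prove $w(J)\ge(\#J-1)D$ by induction on $\#J$. For one element there is nothing to prove.

Let $\#J\ge2$, and let $u_1,\dots,u_r\in\mathcal N$ be a basis of the span of the differences $F_i-F_j$, $i,j\in J$. If $F_*$ is the mean of the $F_i$, $i\in J$, we can write

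$$(F_i-F_*)_{i\in J}=u_1e_1+\dots+u_re_r,\qquad e_j\in\mathbb C^J.$$

The $e_j$ are independent and each has sum zero. Thus Lemma 2.1 applies to their span $E$. Almost everywhere, the vector $\sum_ju_j(x)e_j$ belongs to $E_{X(x)}$.

It follows that the rank in (2.1) is at most $\dim E_{X(x)}$ at almost every $x$ such that $X(x+h_i)=X(x)$ for all $i$. The measure of the other points tends to 0 with the $h_i$, by continuity of translation in $L^1$. Hence

$$rD\le\int\dim E_{X(x)}\,dx\le w(J)-\sum_mw(J_m)\le w(J)-(\#J-r-1)D.$$

This completes the induction and proves (1.1). If all $|K_i|\le\beta$, we obtain $(L+1)(D-\beta)\le D$, which is the second assertion.

We turn to Proposition 2.1. Let

$$\Gamma=\{(g,t)\in\mathbb G\times\mathbb R;\ \lambda\cdot g+\theta t\in\mathbb Z\text{ for all }(\lambda,\theta)\in\mathcal L\}.$$

On the torus, $\Gamma=\{(-j\gamma,j);\ j\in\mathbb Z\}$. In both cases $\Omega=(\mathbb G\times\mathbb R)/\Gamma$ is a torus with dual group $\mathcal L$, and its volume $v$ satisfies $D=2\alpha v$.

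The first projection of $\mathcal L$ is dense in the dual of $\mathbb G$, so $t$ determines $(g,t)\in\Gamma$. The second projection is injective on $\mathcal L$, so translation in the last variable is an ergodic flow on $\Omega$. For $0\le f\in L^1(\mathbb G)$, Birkhoff's theorem applied to the periodization of $f\otimes\mathbf 1_{[0,1]}$ gives

$$(2.3)\qquad \lim_{R\to\infty}\frac1{2R}\sum_{(g,t)\in\Gamma,\ |t|\le R}f(x+g)=\frac1v\int f\quad\text{for almost every }x.$$

In particular $\sum f(x+g)(1+t^2)^{-1}$ is finite almost everywhere.

Let $\Psi$ be the space of entire functions $\psi(z)=\int\hat\psi(\theta)e(\theta z)\,d\theta$, where $\hat\psi$ is smooth and compactly supported in the interior of $I$. Let $\theta_0$ be the center of $I$. For $u\in\mathcal N$ and $\psi\in\Psi$ with $\psi(0)=1$ we set

$$u^\sharp(x,z)=e(-\theta_0z)\sum_{(g,t)\in\Gamma}u(x+g)\frac{\psi(z+t)}{z+t}.$$

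Apply (2.3) to $|u|$ and to $\mathbf 1_{\{u\ne0\}}$. It shows that for almost every $x$ this is a meromorphic function of $z$. Its poles are simple and lie among the points $-t$, with residues $e(\theta_0t)u(x+g)$. Moreover

$$(2.4)\qquad u^\sharp(x+g,z+t)=e(-\theta_0t)\,u^\sharp(x,z),\qquad(g,t)\in\Gamma.$$

**Lemma 2.2.** *If $0<\alpha'<\alpha$, then for almost every $x$*

$$(2.5)\qquad |u^\sharp(x,z)|\le C_x\,(1+|z|^2)\,|\operatorname{Im}z|^{-1}\exp(-2\pi\alpha'|\operatorname{Im}z|).$$

If $\psi\in\Psi$, the periodization of $u\otimes\psi$ is integrable on $\Omega$. Its Fourier coefficients $v^{-1}\hat u(\lambda)\hat\psi(\theta)$ all vanish. Thus the entire function $\sum u(x+g)\psi(z+t)$ is zero for almost every $x$.

If $\psi_1,\psi_2\in\Psi$ agree at 0, then $(\psi_1(z)-\psi_2(z))/z$ belongs to $\Psi$, because $I$ is an interval. Therefore $u^\sharp$ does not depend on the choice of $\psi$, outside a null set of $x$. For $\operatorname{Im}z>0$ we take $\hat\psi$ supported in $(\theta_0+\alpha',\theta_0+\alpha)$. Then

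$$|e(-\theta_0z)\psi(z+t)|\le C(1+|z|^2)(1+t^2)^{-1}\exp(-2\pi\alpha'\operatorname{Im}z),$$

and (2.5) follows. For $\operatorname{Im}z<0$ we use the other end of $I$.

**Lemma 2.3.** *If $u_1,\dots,u_r\in\mathcal N$ are linearly independent, there exist arbitrarily small $h_1,\dots,h_r$ such that, for almost every $x$, the function $\Delta_x(z)=\det\big(u_j^\sharp(x+h_i,z)\big)$ is not identically zero.*

Let $\mathcal M$ be the field of meromorphic functions on $\mathbb C$, and put $U(x)=(u_j^\sharp(x,\cdot))_j\in\mathcal M^r$. The rank over $\mathcal M$ of a finite family $U(x+h_i)$ is a measurable function of $x$, since minors can be tested at countably many nonreal points. By (2.4) and ergodicity it is constant almost everywhere.

Let $m(R)$ be the largest of these ranks when all $|h_i|\le R$. Being nondecreasing, $m(R)$ has a constant value $m$ on some interval $(0,2R_0]$. We must show that $m=r$.

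Choose $h_1,\dots,h_m$ with $|h_i|\le R_0$ such that the span $V(x)$ of the $U(x+h_i)$ has dimension $m$ almost everywhere. If $|h|\le R_0$, maximality gives $U(x)\in V(x)$ and $V(x+h)=V(x)$ almost everywhere. Since $\mathbb G$ is connected, the second relation extends to every $h\in\mathbb G$. By Fubini's theorem, $V(x)$ is almost everywhere equal to one fixed subspace.

If $m<r$, there is thus a nonzero $b\in\mathcal M^r$ with $\sum_jb_j(z)u_j^\sharp(x,z)=0$ for almost every $x$. After multiplication by a power of $z$, the vector $b$ is holomorphic and nonzero at 0. Taking residues at 0 yields $\sum_jb_j(0)u_j(x)=0$ almost everywhere. This contradiction proves the lemma.

Fix such $h_i$ and let $f(x)$ be the rank in (2.1). It is an integrable function. For almost every $x$, the pole of $\Delta_x$ at $-t$ has order at most the rank of the matrix of residues, which is $f(x+g)$. Jensen's formula and (2.3) give

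$$\int_0^1\log|\Delta_x(Re(\theta))|\,d\theta\ \ge\ -\frac{2R}v\int f-o(R).$$

The mean of $|\operatorname{Im}z|$ on the circle $|z|=R$ is $2R/\pi$. By (2.5) the left side is therefore at most $-4r\alpha'R+O(\log R)$. Hence $\int f\ge2r\alpha'v$. Letting $\alpha'$ tend to $\alpha$ proves (2.1).

## 3. Estimates on a finite cyclic group

In this section $s>L\ge1$ are fixed integers, and $p,\kappa,\sigma,\ell$ are positive integers with

$$(3.1)\qquad s\le\kappa<p,\qquad s\ell>p,\qquad(L+1)(\sigma+\ell)\le L(p-\kappa).$$

The integer $p$ need not be prime. We write $a\lesssim b$ if $a\le p^{Cp}b$, where $C$ depends only on $s$. The norm of a polynomial is the $\ell^2$ norm of its coefficients. If $\deg f\le sp$, then $f$ and its first $s$ derivatives are $\lesssim\|f\|$ on the unit circle.

Let $\mathbb U$ be the group of $p$-th roots of unity, and fix a generator $q$. A function $V$ on $\mathbb U$, with values in $\mathbb C$ or in $\ell^2$, is identified with its interpolating polynomial of degree less than $p$. Thus $\|V\|^2=p^{-1}\sum_\zeta|V(\zeta)|^2$. Let $P$ be the projection which keeps the coefficients of degrees $\kappa,\dots,p-1$. These will be the known ones.

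**Definition 3.1.** *For $S\subset\mathbb U$ put $S^+=S\cup q^{-1}S\cup\dots\cup q^{1-s}S$. A function on $\mathbb U$ is sparse if it vanishes outside a set $S$ with $\#S^+\le\sigma$.*

We need two results.

**Proposition 3.1.** *If $V_0,\dots,V_L:\mathbb U\to\ell^2$ are sparse, there is a set $J$ of at least two indices such that*

$$\max_{i,j\in J}\|V_i-V_j\|\lesssim\max_{i,j\in J}\|P(V_i-V_j)\|.$$

**Proposition 3.2.** *Let $Y:\mathbb U\to\ell^2$ take its values in the span of $\nu\geq 1$ given coordinate vectors. In $\nu p^C$ operations one can compute at most $p^C$ functions $V'$, with values in the same span, such that every sparse $V:\mathbb U\to\ell^2$ satisfies $\|V-V'\|\lesssim\|P(V-Y)\|$ for one of them.*

The proofs use two lemmas.

**Lemma 3.1.** *Let $f,g$ be polynomials of degree at most $sp$.*

(a) *Take points $\zeta$ on the unit circle at mutual distances at least $p^{-2}$, and integers $0\le d_\zeta\le s$ with $\sum d_\zeta>\deg f$. Then $\|f\|\lesssim\max\{|f^{(i)}(\zeta)|;\ i<d_\zeta\}$.*

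(b) *If $V$ vanishes outside $\sigma$ points of $\mathbb U$, then $\|V\|$ is $\lesssim$ the norm of its coefficients of degrees $p-\sigma,\dots,p-1$. In particular $\|V\|\lesssim\|PV\|$.*

(c) *There is a $z_0$ of modulus 1 with $\|f\|\lesssim\min_{z_0\mathbb U}|f|$. Moreover $\|f\|\,\|g\|\lesssim\|fg\|$.*

For (a) use Newton's interpolation formula, with equal nodes adjacent. A divided difference of order $i$ is at most $(2p^2)^i$ times the maximum in (a), and the corresponding Newton polynomial has norm at most $2^i$.

For (b) fix one of the $\sigma$ points, say $\zeta$. Let $\sum_{i<\sigma}a_iz^{-i}$ be equal to 1 at $\zeta$ and to 0 at the others. By (a), $|a_i|\lesssim1$. If $\hat V(l)$ denotes the coefficient of degree $l$, then $\zeta^\sigma V(\zeta)=p\sum_ia_i\hat V(p-\sigma+i)$, which gives (b).

For (c) write $f=a\prod(z-z_j)$. A measure count gives a $z_0$ such that $z_0\mathbb U$ stays at distance at least $\epsilon=(2sp^2)^{-1}$ from all the roots. There we have $|z-z_j|\ge\epsilon(1+|z_j|)/3$, while $\|f\|\le|a|\prod(1+|z_j|)$. The same argument applied to $fg$ gives the last assertion.

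**Lemma 3.2.** *Let $u_1,\dots,u_r$, $r\le s$, be orthonormal polynomials of degree less than $p$. Their Wronskian $W_r(z)=\det\big(u_j(q^iz)\big)_{0\le i<r,\,1\le j\le r}$ satisfies $1\lesssim\|W_r\|$.*

This is clear for $r=1$, and we pass from $r$ to $r+1$. By Lemma 3.1(c), $1\lesssim|W_r|$ on some set $z_0\mathbb U$. Put $x_i=(u_j(q^iz_0))_{j\le r+1}$. Let $c_i\in\mathbb C^{r+1}$ be the vector with last coordinate 1 such that $c_i\cdot x_i=\dots=c_i\cdot x_{i+r-1}=0$. A column operation gives

$$c_i\cdot x_{i+r}=W_{r+1}(q^iz_0)/W_r(q^iz_0).$$

The vector $c_i-c_{i+1}$ has last coordinate 0. Its products with $x_{i+1},\dots,x_{i+r}$ are $0,\dots,0,c_i\cdot x_{i+r}$. Cramer's rule yields $|c_i-c_{i+1}|\lesssim\|W_{r+1}\|$. Therefore $|c_0\cdot x_i|=|(c_0-c_i)\cdot x_i|\lesssim\|W_{r+1}\|$ for $0\le i<p$. But $q$ generates $\mathbb U$, so Parseval's identity gives $p^{-1}\sum_{i<p}|c_0\cdot x_i|^2=|c_0|^2\ge1$. The lemma follows.

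We now prove Proposition 3.1. Let $S_i$ be the set attached to $V_i$ by Definition 3.1. Put $X(\zeta)=\{i;\ \zeta\in S_i^+\}$ and $w(J)=\sum_\zeta w(X(\zeta),J)$. By (3.1), the inequality

$$w(J)<(\#J-1)(p-\kappa)$$

holds for $J=\{0,\dots,L\}$. Choose a minimal nonempty $J$ for which it holds. Then $\#J\ge2$. By minimality and Lemma 2.1, every $r$-dimensional space $E\subset\mathbb C^J$ of vectors with sum zero, $r\ge1$, satisfies

$$(3.2)\qquad \sum_\zeta\big(r-\dim E_{X(\zeta)}\big)>r\kappa.$$

Let $\pi_X$ be the orthogonal projection of $\mathbb C^J$ whose kernel consists of the vectors constant on $J\setminus X$. Its restriction to $E$ has $r-\dim E_X$ nonzero singular values. As many singular values stay bounded below on a neighborhood of $E$, for all $X$. Cover the Grassmannians by finitely many such neighborhoods and apply (3.2) at their centers. We obtain $c=c(s)>0$ with the following property: for every $E$ as above, the numbers $d_\zeta$ of singular values of $\pi_{X(\zeta)}|_E$ which are at least $c$ satisfy

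$$(3.3)\qquad \sum_\zeta d_\zeta>r\kappa.$$

The set $J$ depends only on the $S_i$. We may therefore treat scalar functions, and then sum the squared inequalities over the coordinates. Let $\epsilon=\max_{i,j\in J}\|P(V_i-V_j)\|$, let $V_*$ be the mean of the $V_i$, $i\in J$, and put $U=((1-P)(V_i-V_*))_{i\in J}$. For $j\notin X(\zeta)$ and $0\le i<s$ we have $V_j(q^i\zeta)=0$. Hence

$$(3.4)\qquad |\pi_{X(\zeta)}U(q^i\zeta)|\lesssim\epsilon,\qquad0\le i<s.$$

Write the singular value decomposition $U=\sum_j\lambda_ju_je_j$, with $\lambda_1\ge\lambda_2\ge\cdots$. At most $L$ of the $\lambda_j$ are nonzero. The $u_j$ are orthonormal polynomials of degree less than $\kappa$, and the $e_j$ are orthonormal vectors with sum zero.

Fix $r$ with $\lambda_r>0$, and let $E$ be the span of $e_1,\dots,e_r$. By (3.4), the vectors $(\lambda_ju_j(q^i\zeta))_{j\le r}$, $0\le i<r$, lie at distance $\lesssim\epsilon+\lambda_{r+1}$ from one subspace of dimension $r-d_\zeta$. Consequently the rows of the determinant $W_r(\zeta)$ lie at distance $\lesssim\theta$ from a subspace of that dimension, where

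$$\theta=(\epsilon+\lambda_{r+1})/\lambda_r.$$

A derivative of $W_r$ of order less than $d_\zeta$ is a sum of determinants in which more than $r-d_\zeta$ rows are not differentiated. Its value at $\zeta$ is thus $\lesssim\theta$. Since $\deg W_r<r\kappa$, Lemma 3.1(a), (3.3) and Lemma 3.2 give $1\lesssim\theta$.

We have shown that $\lambda_r\lesssim\epsilon+\lambda_{r+1}$. After at most $L$ steps, $\lambda_1\lesssim\epsilon$. Thus $\|U\|\lesssim\epsilon$, and Proposition 3.1 follows.

We prove Proposition 3.2, first for scalar functions. Since $s\ell>p$, a linear system provides polynomials $A_0,\dots,A_{s-1}$ of degree less than $\ell$, with $\max\|A_i\|=1$, such that the operator

$$\mathcal Df(z)=\sum_{i<s}A_i(z)f(q^iz)$$

annihilates $Y$ on $\mathbb U$. For every $T\subset\mathbb U$ with $s-1$ elements, the algorithm computes a minimizer $f_T$ of

$$(3.5)\qquad \|\mathcal Df\|^2+\sum_{\zeta\in T}|Y(\zeta)+f(\zeta)|^2,\qquad\deg f<\kappa,$$

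and returns $Y+f_T$.

Let $V$ be sparse, with set $S$. Put $\epsilon=\|P(V-Y)\|$ and $u=(1-P)(V-Y)$. On $\mathbb U$ we have $\|\mathcal DV-\mathcal Du\|\lesssim\epsilon$. The function $\mathcal DV$ vanishes outside $S^+$, and $\deg\mathcal Du<\kappa+\ell\le p-\sigma$. Lemma 3.1(b) gives $\|\mathcal DV\|\lesssim\epsilon$, hence $\|\mathcal Du\|\lesssim\epsilon$. If $T\cap S=\emptyset$, the value of (3.5) is therefore $\lesssim\epsilon^2$ at $u$, and so also at $f_T$. It remains to find $T$ disjoint from $S$ such that

$$(3.6)\qquad \|f\|\lesssim\|\mathcal Df\|+\max_T|f|,\qquad\deg f<\kappa,$$

and to apply this to $u-f_T$.

Let $u_1,u_2,\dots$ be orthonormal right singular vectors of $\mathcal D$ on the polynomials of degree less than $\kappa$, with singular values $\tau_1\le\tau_2\le\cdots$. Let $W_s$ be the Wronskian of the first $s$. Replacing its row of index $i$ by $(\mathcal Du_j)_j$ produces $A_iW_s$, so $\|A_iW_s\|\lesssim\tau_s$. Lemmas 3.1(c) and 3.2 give $1\lesssim\tau_s$. Thus the component of $f$ orthogonal to $u_1,\dots,u_{s-1}$ has norm $\lesssim\|\mathcal Df\|$.

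The set $\mathbb U\setminus S$ has at least $\kappa$ points. By Lemma 3.1(a) and the Cauchy–Binet formula, it contains a set $T$ with $1\lesssim|\det(u_j(\zeta))_{j<s,\,\zeta\in T}|$. Then $\|f\|\lesssim\max_T|f|$ on the span of $u_1,\dots,u_{s-1}$. These two estimates give (3.6).

For vector valued $Y$, compute an orthonormal basis $b_0,b_1,\dots$ of the space spanned by the $p$ values of $Y$. For every $p^2$-th root of unity $z$, put $\lambda_z(x)=\sum_j\langle x,b_j\rangle z^j$ and apply the scalar algorithm to $\lambda_z(Y)$. For each function $g$ which it returns, let $S'$ consist of the $\sigma$ points where $|g|$ is largest. We return the function $V'$ supported by $S'$ which minimizes $\|P(V'-Y)\|$. All these steps are linear algebra and have the stated cost.

Let $V$ and $\epsilon$ be as before. By Lemma 3.1(b), the component of $V$ orthogonal to the $b_j$ has norm $\lesssim\epsilon$. By Lemma 3.1(a), for each $\zeta$ the inequality

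$$(3.7)\qquad |V(\zeta)|\lesssim|\lambda_z(V(\zeta))|+\epsilon$$

fails for at most $p-1$ values of $z$. Hence one $z$ works for all $\zeta$.

For this $z$, some output $g$ satisfies $\epsilon':=\max_{\mathbb U}|g-\lambda_z(V)|\lesssim\epsilon$. We have $|g|\le\epsilon'$ outside $S$, and therefore outside $S'$. By (3.7), $|V|\lesssim\epsilon$ outside $S'$. Minimality gives $\|P(V'-\mathbf 1_{S'}V)\|\lesssim\epsilon$, and Lemma 3.1(b) ends the proof.

## 4. Transference to the torus

From now on $\mathbb G=\mathbb T^d$. The estimates of Section 3 lose a factor $p^{Cp}$. We shall replace $\gamma$ by a point of order $p$, with an error which is much smaller than $p^{-Cp}$.

For small $\delta>0$ and $m\ge2$, let $\chi_m$ be the $m$-fold convolution of the uniform probability density on $[-\delta/m,\delta/m]^d$. It is supported by $[-\delta,\delta]^d$, and $|\hat\chi_m(k)|\le\prod_i\min(1,m/(2\pi\delta|k_i|))^m$. Summation gives

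$$(4.1)\qquad \sum_{|k|>m/\delta}|\hat\chi_m(k)|\le C_d\,\delta^{-d}e^{-m}.$$

**Lemma 4.1.** *Let $\gamma$ be Diophantine. There is a $c>0$ such that, for every large integer $Q$, one can find $a\in\mathbb Z^d$ and $Q^c\le p\le Q^d$ with the following properties.*

(a) *$|\gamma-a/p|\le1/(pQ)$, and $a/p$ generates a subgroup $H\subset\mathbb T^d$ of order $p$.*

(b) *The proportion of the elements of $H$ lying in any box differs from the volume of the box by at most $Q^{-c}$. The same holds for the generators of $H$.*

Dirichlet's theorem gives (a) with $p\le Q^d$, after removal of common factors. For $k\ne0$, let $p_k\le p$ be the order of $k\cdot a/p$ in $\mathbb T$. Then $\operatorname{dist}(p_kk\cdot\gamma,\mathbb Z)\le d|k|/Q$. By the Diophantine condition there is a $c'>0$ such that $p_k\ge Q^{c'}$ for $0<|k|\le Q^{c'}$, when $Q$ is large.

For these $k$, the mean of $e(k\cdot x)$ over $H$ is zero. Its mean over the generators is the mean of the primitive $p_k$-th roots of unity. This has modulus at most $1/\varphi(p_k)\le(2/p_k)^{1/2}$, where $\varphi$ is Euler's function. The Erdős–Turán–Koksma inequality [4] bounds the error in (b) by a constant times $Q^{-c'}+Q^{-c'/2}(\log Q)^d$. This proves the lemma.

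We now place ourselves under the hypotheses of Theorem 1.2. Since $(L+1)\beta<LD$, we can fix $\eta>0$ with

$$(L+1)(\beta+3\eta)\le L(D-3\eta),$$

and an integer $s>\max(L,1/\eta)$. Put $\delta=c_1/n$, where $c_1>0$ satisfies $(1+2(s+3)c_1)^d\le1+\eta/2$. Apply Lemma 4.1 with $Q=n^A$. The large integer $A$ will be chosen last, independently of $n$, and the constants in $\lesssim$ will not depend on it. We set

$$p-\kappa=\lfloor(D-2\eta)p\rfloor,\qquad\sigma=\lfloor(\beta+\eta)p\rfloor,\qquad\ell=\lceil\eta p\rceil.$$

When $A$ is large, (3.1) holds, $p\ge2/\delta$, and Lemma 4.1(b) has three consequences.

(i) Some generator $ba/p$ of $H$ lies in $[-\delta,\delta]^d$. We put $\omega=e(1/p)$ and $q=\omega^b$.

(ii) If $K$ is a union of at most $\beta n^d$ cubes of the grid, at most $\sigma$ points of $H$ lie within distance $(s+3)\delta$ of $K$.

(iii) Each coset of $H$ in $p^{-1}\mathbb Z^d/\mathbb Z^d$ has a representative $x$ with $|x|\le\delta/2$. The union $\Pi$ of the corresponding cubes $x+[0,1/p)^d$ is a fundamental domain for $H$ contained in $[-\delta,\delta]^d$.

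Put $m=\lfloor\delta\eta pQ/d\rfloor$ and $\rho=C_d\delta^{-d}e^{-m}$. Since $\log p\le dA\log n$, the ratio $m/(p\log p)$ tends to infinity with $A$, uniformly in $n\ge2$. Hence, for any prescribed $C$,

$$(4.2)\qquad \rho\le p^{-Cp}\quad\text{when }A\text{ is large enough}.$$

Let $m'\ge m$ and $\phi=p\mathbf 1_\Pi*\chi_m*\chi_{m'}$. This function is supported by $[-3\delta,3\delta]^d$, and

$$(4.3)\qquad 0\le\phi\le p,\qquad\sum_{h\in H}\phi(x-h)=p,\qquad|\hat\phi|\le\min(|\hat\chi_m|,|\hat\chi_{m'}|).$$

Write $I=[\theta_1,\theta_1+D]$. For $\xi\in\mathbb Z^d$, let $t(\xi)$ be the integer such that

$$(4.4)\qquad \frac{\kappa+t(\xi)}p+\xi\cdot\Big(\gamma-\frac ap\Big)\in\Big[\theta_1+\eta,\ \theta_1+\eta+\frac1p\Big).$$

To $F\in L^2(\mathbb T^d)$ we attach the function $ZF:\mathbb U\to\ell^2(\mathbb Z^d)$ defined by

$$ZF(\omega^j)_\xi=\omega^{-jt(\xi)}\int\phi(x)F(x+ja/p)\,e(-\xi\cdot x)\,dx.$$

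Conversely, given $V:\mathbb U\to\ell^2(\mathbb Z^d)$, let $f_j$ have Fourier coefficients $\omega^{jt(\xi)}V(\omega^j)_\xi$, and put $RV(x)=p^{-1}\sum_{j<p}f_j(x-ja/p)$.

**Proposition 4.1.** *We have $RZF=F$ and $\|RV\|_2\le\|V\|$. If $F\in M_{\beta,n}$, then $ZF$ is sparse. For every $F\in L^2(\mathbb T^d)$,*

$$(4.5)\qquad \|PZF\|\le p\|\Phi F\|_2+\rho\|F\|_2.$$

The first two assertions follow from (4.3) and the triangle inequality. If $F$ is supported by $K$, then $ZF(\omega^j)=0$ unless $ja/p$ is within $3\delta$ of $K$. Thus (i) and (ii) give sparsity.

We have $\|ZF\|\le p\|F\|_2$, so it suffices to prove (4.5) when $\Phi F=0$. Define $Z_m$ like $Z$, after truncating the Fourier series of $\phi$ to $|k|\le m/\delta$. By (4.1), $\|Z-Z_m\|\le\rho$. The coefficient of degree $l$ of the coordinate $\xi$ of $Z_mF$ is the sum of the terms $\hat\phi(\xi-k)\hat F(k)$ for which

$$k\cdot a\equiv l+t(\xi)\pmod p,\qquad|k-\xi|\le m/\delta.$$

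For such a $k$ we have, modulo 1,

$$k\cdot\gamma=\frac{l+t(\xi)}p+\xi\cdot\Big(\gamma-\frac ap\Big)+(k-\xi)\cdot\Big(\gamma-\frac ap\Big).$$

The last term has modulus at most $\eta$. If $\kappa\le l<p$, then (4.4) shows that the right side belongs to $I$. Thus $k\in\Lambda$ and $\hat F(k)=0$. Therefore $PZ_mF=0$, which proves (4.5).

## 5. Completion of the proofs

We begin with Theorem 1.2(a). Apply Proposition 3.1 to the functions $ZF_i$, and let $\Delta=\max_{i,j\in J}\|F_i-F_j\|_2$. Proposition 4.1 gives

$$\Delta\lesssim\max_{i,j}\|\Phi F_i-\Phi F_j\|_2+\rho\Delta.$$

By (4.2) the last term is absorbed by the left side. This proves (1.2) with a constant $p^{Cp}$, and $p\le n^{dA}$. Taking $F_i=iF$, we also obtain

$$(5.1)\qquad \|F\|_2\lesssim\|\Phi F\|_2,\qquad F\in M_{\beta,n}.$$

We now prove (b). Call $F$ *admissible* if $F\in M_{\beta,n}$ and $\|\Phi F-y\|_2\le\varepsilon$. By (5.1), such an $F$ has norm $\lesssim1$. We take $m'=m+\lceil\log_2(1/\varepsilon)\rceil$. Truncating $\hat\phi$ at $m'/\delta$ gives an operator $Z_{m'}$ with $\|Z-Z_{m'}\|\le\rho\varepsilon$.

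The basic step improves a given trigonometric polynomial $G$. Let $\tilde G$ have Fourier coefficients $y$ on $\Lambda$ and $\hat G$ elsewhere. Apply Proposition 3.2 to $Y=Z_{m'}\tilde G$, and call the trigonometric polynomials $RV'$ the *successors* of $G$.

If $F$ is admissible, then $\|\Phi(F-\tilde G)\|_2\le\varepsilon$ and $\|F-\tilde G\|_2\le\varepsilon+\|F-G\|_2$. By (4.5),

$$\|P(ZF-Y)\|\le\|PZ(F-\tilde G)\|+\rho\varepsilon\|\tilde G\|_2\lesssim\varepsilon+\rho\|F-G\|_2.$$

Hence some successor $G'$ satisfies

$$(5.2)\qquad \|F-G'\|_2\le B\big(\varepsilon+\rho\|F-G\|_2\big),$$

where $B=p^{C_0p}$. We take $C_0$ so large that (1.2) holds with the constant $B$ and that admissible functions have norm at most $B$. We then fix $A$ so that $26B^2\rho\le1$.

The algorithm maintains a list and a number $E$ such that every admissible function is within $E$ of the list. It starts with the list $\{0\}$ and $E=B$. In one round it puts $\theta=B(\varepsilon+\rho E)$ and performs the following steps.

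1. Compute the successors of all members of the list.
2. Keep those which satisfy $\|\Phi G'-y\|_2+\operatorname{dist}(G',M_{\beta,n})\le3\theta$.
3. Take as the new list a maximal subfamily whose mutual distances exceed $12B\theta$.
4. Replace $E$ by $13B\theta$.

By (5.2), an admissible $F$ is within $\theta$ of a successor. This successor survives step 2, because $\varepsilon\le\theta$. Thus $F$ is within $13B\theta$ of the new list.

The new list has at most $L$ members. Otherwise choose $L+1$ members $G_i$, and nearest points $F_i\in M_{\beta,n}$. Step 2 gives $\|F_i-G_i\|_2\le3\theta$ and $\|\Phi F_i-y\|_2\le3\theta$. By (1.2), two of the $F_i$ are within $6B\theta$ of each other. The corresponding $G_i$ are then within $12B\theta$, a contradiction.

The new value of $E$ is at most $13B^2\varepsilon+E/2$. After $\lceil\log_2(1/\varepsilon)\rceil$ rounds we have $E\le27B^2\varepsilon$, and the last value of $3\theta$ is at most $E$. This gives both error bounds in (b).

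It remains to count the operations. The objects $p,a,b,\Pi$ are found by exhaustive search in $n^C$ operations, and $\hat\phi$ is given by an explicit formula. Each round raises the degree by at most $m'/\delta$. Thus the number $\nu$ of frequencies in use never exceeds $N^d(n+\log(1/\varepsilon))^C$. Each coordinate of $Z_{m'}\tilde G$ involves $O((m'/\delta)^d)$ coefficients of $\tilde G$, and each coefficient of $RV'$ is a sum of $p$ terms. Integer parts are found by bisection. Proposition 3.2 costs $\nu p^C$ operations.

Finally, $\operatorname{dist}(G',M_{\beta,n})^2$ is the integral of $|G'|^2$ outside the $\lfloor\beta n^d\rfloor$ cubes on which this integral is largest. It is obtained from the Fourier coefficients of $|G'|^2$, which the fast Fourier transform provides in $O(\nu\log\nu)$ operations. Theorem 1.2 is proved. No constant has depended on the position of $I$.

We deduce Corollary 1.1. Fix an integer $r\ge 2$ such that $\beta'=(1+2/r)^d\beta<D/2$, and now define $\chi_m$ with $\delta=1/(rn)$. For $|k_0|\le N$, the function $F$ with coefficients

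$$\hat F(k)=\hat\mu(k_0+k)\hat\chi_m(k)$$

belongs to $M_{\beta',rn}$. It satisfies $\hat F(0)=\hat\mu(k_0)$ and $\|F\|_2\le(m/\delta)^{d/2}$. Its coefficients are known on $\Lambda-k_0$, which is the quasicrystal of the interval $I-k_0\cdot\gamma$.

Keep the samples with $|k|\le m/\delta$, normalize, and apply Theorem 1.2(b), in which $L=1$. By (4.1) we obtain $\hat F(0)$ within $B_{rn}C_d\delta^{-d}e^{-m}$. This is at most $\varepsilon$ when $m$ is a suitable fixed power of $n+\log(1/\varepsilon)$, rounded up. The corollary follows.

We finally prove Theorem 1.3. The idea is that an alternative to $F$ which persists while $\gamma$ varies differs from $F$ by an analytic function.

Choose $\eta>0$ with $\beta<D-2\eta$. Let $\Lambda(\gamma)$ be the quasicrystal of $I$, and $\Lambda'(\gamma)$ that of the concentric interval of length $D-2\eta$. Let $K$ be a finite union of dyadic cubes with $|K|<D-2\eta$, and let $A\geq 3$ be an integer. We denote by $\mathcal E$ the set of all $\gamma$ with the following two properties.

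- Every $g\in L^2$ supported by $K$ satisfies $\|g\|_2\le A\|\hat g\|_{\ell^2(\Lambda'(\gamma))}$.
- There is a $G_\gamma\in M_\beta$, different from $F$, such that $\hat G_\gamma=\hat F$ on $\Lambda(\gamma)$, $\|G_\gamma\|_2\le A$, and $\operatorname{supp}G_\gamma+[-1/A,1/A]^d\subset K$.

By (5.1), every Diophantine $\gamma$ for which the conclusion fails lies in one of these countably many sets. It suffices to show that each $\mathcal E$ is a null set.

Let $\gamma',\gamma''\in\mathcal E$, $|k|\ge2A$ and $2d|k||\gamma'-\gamma''|\le\eta$. We claim that

$$(5.3)\qquad |\hat G_{\gamma'}(k)-\hat G_{\gamma''}(k)|\le Ce^{-|k|/A}.$$

Take $\delta=1/A$ and $m=\lfloor|k|/A\rfloor$, and define $g$ by $\hat g(l)=(\hat G_{\gamma'}(l)-\hat G_{\gamma''}(l))\hat\chi_m(l-k)$. Then $g$ is supported by $K$. If $l\in\Lambda'(\gamma')$ and $|l-k|\le|k|$, then $l$ belongs to both $\Lambda(\gamma')$ and $\Lambda(\gamma'')$, so $\hat g(l)=0$. The first property and (4.1) give $\|g\|_2\le Ce^{-m}$. The left side of (5.3) is $|\hat g(k)|$, which proves the claim.

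Suppose that $\mathcal E$ has positive outer measure, and let $\gamma\in\mathcal E$ be a point of outer density. Then $\operatorname{dist}(\gamma',\mathcal E)=o(|\gamma'-\gamma|)$ as $\gamma'\to\gamma$. Given $k\ne0$, choose $\gamma^*$ within $1/|k|$ of $\gamma$ such that $k\cdot\gamma^*$ is the center of $I$ modulo 1. Divide the segment $[\gamma,\gamma^*]$ into $r=\lceil6d/\eta\rceil$ equal parts. If $|k|$ is large, each division point is within $1/(r|k|)$ of $\mathcal E$.

We obtain a chain in $\mathcal E$ which starts at $\gamma$ and has $r$ steps, to each of which (5.3) applies. Its last point $\gamma'$ satisfies $k\in\Lambda(\gamma')$, so $\hat G_{\gamma'}(k)=\hat F(k)$. Therefore

$$|\hat G_\gamma(k)-\hat F(k)|\le Cre^{-|k|/A}$$

for all large $|k|$, and $G_\gamma-F$ is real analytic. Since $2\beta<1$, it vanishes on a nonempty open set. Thus $G_\gamma=F$, and this contradiction ends the proof.

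## 6. Counterexamples

The first example shows that the constants in Theorem 1.1 are the right ones.

**Lemma 6.1.** *Let $\Lambda$ be a simple quasicrystal, $L\ge1$ and $\beta>LD/(L+1)$. There exist $L+1$ distinct functions in $L^2(\mathbb G)$ with the same samples and with compact supports of measure at most $\beta$.*

Choose a cube $K\subset\mathbb G$ with $D<|K|\le(L+1)\beta/L$. Enlarge $I$ slightly, keeping the density below $|K|$. By the interpolation theorem of [12], [13], every square summable sequence on the enlarged quasicrystal is the restriction of the Fourier transform of a function in $L^2(K)$. Hence there is a nonzero $u\in L^2(K)$ with $\Phi u=0$.

Cut $K$ into equal slabs $R_0,\dots,R_L$ and put

$$F_i=\sum_{j=0}^L(j-i)\,u\,\mathbf 1_{R_j}.$$

Then $F_i$ vanishes on $R_i$, and $F_0-F_i=iu$. This proves the lemma. If $\beta>D$, we may take $|K|\le\beta$, and the multiples of $u$ give infinitely many functions with the same samples.

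The second example shows that the noise must be amplified exponentially.

**Lemma 6.2.** *Let $\mathbb G=\mathbb T^d$ and $0<\beta<D$. There is a $c>0$ such that, for all large $n$, some nonzero $u\in M_{\beta,n}$ satisfies $\|\Phi u\|_2\le\exp(-cn^d)\|u\|_2$.*

Let $m+1=\lfloor\beta n^d\rfloor$. Choose a small ball whose translates by $-j\gamma$, $0\le j\le m$, are disjoint and each lie in one cube of the grid. Let $g$ be supported by this ball, with $\|g\|_2=1$. With $\theta_0$ the center of $I$, define

$$\hat u(k)=\big(1-e(k\cdot\gamma-\theta_0)\big)^m\hat g(k).$$

Then $u\in M_{\beta,n}$ and $\|u\|_2^2=\binom{2m}m\ge4^m/(2m+1)$, whereas $\|\Phi u\|_2\le(2\sin(\pi D/2))^m$. Since $D<1$, the lemma follows. By considering multiples of $u$, we see that neither part of Theorem 1.2 can hold with $B_n=\exp(o(n^d))$.

The condition $\beta<1/2$ in Theorem 1.3 is also needed. Let $K$ be a slab of measure $1/2$, let $k\ne0$, and put $F(x)=e(k\cdot x)\mathbf 1_K(x)$. Then $F$ and $F(x)-e(k\cdot x)$ both belong to $M_{1/2}$. They have the same samples whenever $k\notin\Lambda$, which happens for a proportion $1-D$ of all $\gamma$.

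Three questions remain open here. We have not decided whether the bound in Theorem 1.1 is attained when $D/(D-\beta)$ is an integer. The best exponent in $B_n=\exp(n^C)$ is not known, beyond the inequality $C\ge d$. Finally, Theorem 1.1 allows measurable and unbounded supports, and we have no algorithm in that generality.
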